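# Pairwise Guarantees for Dependent Weak Supervision Sources Are Harder to Estimate Than Distributional Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mazzetto et al. (2021a) bound the error of a majority vote of $n$ dependent labelers with two linear programs. One uses the labelers' pairwise differences. The other uses their whole output distribution, and is presented as tighter but more demanding in unlabeled data. We ask how much data is needed to estimate the *value* of each program, and find that the order is reversed. With a fixed penalty on the error-rate constraints, $O(\log n)$ examples suffice for the distributional guarantee, while the pairwise guarantee has sample complexity $n^{\Theta(n^2)}$. If the labelers are subject to a little independent noise, the latter becomes linear in $n$, up to logarithmic factors. Both lower bounds hold for every estimator. We also show that unlabeled data can hurt. For a simple family of labelers, the vote selected by the pairwise program has vanishing error on small samples and error $1/4$ on large ones.

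## 1 INTRODUCTION

Weak supervision replaces hand-made labels with the votes of imperfect classifiers, called *labelers*. Labelers often fail on the same examples, so their error rates alone say little about the quality of their majority vote.

Mazzetto et al. (2021a) obtain guarantees without assuming independence. They maximize the error of the vote over all joint distributions that agree with the error rates and with a statistic of the unlabeled data. The statistic is either the matrix of pairwise differences or the full output distribution. Since the first has $O(n^2)$ entries and the second has $2^n$, they describe the choice as a trade between tightness and data.

That comparison concerns the inputs of the two programs, but a user sees only their values. Consider labelers that are nearly always right on clear images and only slightly better than chance on blurry ones. A small sample of their votes, together with their error rates, shows that their majority is excellent. The pairwise program asks whether *some other* population with the same disagreement rates has a bad majority. We show that this is statistically a much harder question.

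**Contributions.** The table gives the number of examples needed for constant accuracy. The penalty $\Lambda$ is defined in Section 3, and $\Lambda=\infty$ gives the original programs.

| Setting | Output distribution | Pairwise differences |
|---|---|---|
| Finite $\Lambda$, noisy labelers | $O(\log n)$ | $\Omega(n/\log n)$ and $O(n\log^3 n)$ |
| Finite $\Lambda$, arbitrary labelers | $O(\log n)$ | $n^{\Theta(n^2)}$ |
| $\Lambda=\infty$, arbitrary labelers | $n^{O(n)}$ | $n^{\Theta(n^2)}$ |

The middle column follows from standard arguments. Our new results are these:

1. We determine the order of the exponent for arbitrary labelers. An event of probability $n^{-\Omega(n^2)}$ can turn a pairwise certificate of zero error into one that is essentially no better than the best labeler (Section 4.1).
2. We prove nearly matching upper and lower bounds for noisy labelers with otherwise arbitrary dependence (Section 4.2).
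3. We show that more unlabeled data can raise the true error of the selected vote from $o(1)$ to $1/4$ (Section 5).

## 2 RELATED WORK

Balsubramani and Freund (2015) solve the aggregation game on a fixed set of unlabeled votes, and our formula (2) is a version of their dual. Finite-sample guarantees for related minimax classifiers appear in Mazzetto et al. (2021b) and Mazuelas et al. (2023). Closest to our question, Maia Polo et al. (2024) estimate worst-case performance bounds in weak supervision and prove a central limit theorem for a fixed set of sources. Second-order bounds for majority votes (Lacasse et al., 2006) use only an averaged disagreement, and are therefore easy to estimate. We know of no earlier lower bound, as a function of $n$, for estimating the value of the pairwise program.

Our proofs borrow several ideas. The worst-case construction starts from the ill-conditioned matrices of Alon and Vũ (1997). The scale $n^{\Theta(n^2)}$ also occurs for the weights of quadratic threshold functions (Podolskii, 2009). The noisy lower bound combines moment matching from support-size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019) with an argument in the style of Friedgut et al. (2002). Proposition 6 adapts Odlyzko (1988). Unique recovery of sign vectors from second moments is also studied, through faces of the elliptope, by Kueng and Tropp (2019) and Luh (2026).

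## 3 PRELIMINARIES

**Problem definition:** Let $n$ be odd and $\Omega=\{\pm1\}^n$. A random example has a label $y\in\{\pm1\}$ and votes $\ell\in\Omega$. Let $Q$ be the law of $\ell$, and let $P$ be the law of $s=y\ell$, which records who is correct. Write $\bar s=\frac1n\sum_i s_i$. For a law $R$ on $\Omega$, define

$$\epsilon_i(R)=R(s_i=-1),\qquad C(R)=\mathbb E_R\,ss^\top,\qquad \mathrm{err}(R)=R(\bar s<0).$$

The pairwise differences are $(1-C_{ij})/2$. Let $R^\pm$ be the law of a draw from $R$ multiplied by an independent uniform sign. Then $C(P)=C(Q)$ and $P^\pm=Q^\pm$. With $\epsilon=\epsilon(P)$, the two guarantees are

$$
\begin{aligned}
U_{\rm pair}(Q)&=\max\{\mathrm{err}(R)-\Lambda\|\epsilon(R)-\epsilon\|_\infty: C(R)=C(Q)\},\\
U_{\rm dist}(Q)&=\max\{\mathrm{err}(R)-\Lambda\|\epsilon(R)-\epsilon\|_\infty: R^\pm=Q^\pm\}.
\end{aligned}\tag{1}
$$

They satisfy $\mathrm{err}(P)\le U_{\rm dist}(Q)\le U_{\rm pair}(Q)$.

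For $\Lambda=\infty$ we impose $\epsilon(R)=\epsilon$, which gives programs (5) and (7) of Mazzetto et al. (2021a). Those programs can be infeasible on estimated inputs. A finite $\Lambda$ prevents this, and an error of $\eta$ in the error rates then changes the value by at most $\Lambda\eta$. Throughout, $\Lambda\in[10,\infty]$ is fixed as $n$ grows.

An *estimator* receives the exact vector $\epsilon$ and $m$ independent draws from $Q$, whose empirical law is $\hat Q_m$. The *sample complexity* of a guarantee is the least $m$ for which some estimator is within $0.02$ of it with probability at least $2/3$, for every admissible set of labelers. In lower bounds, $y$ is uniform and independent of $s$.

**Two standard facts:** All proofs, including these two, are collected in Section 7.

**Proposition 1.** *For finite $\Lambda$, with probability at least $1-\beta$,*

$$|U_{\rm dist}(\hat Q_m)-U_{\rm dist}(Q)|\le\Delta:=2(1+\Lambda)\sqrt{\ln(2n/\beta)/m},$$

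*and hence $\mathrm{err}(P)\le U_{\rm pair}(\hat Q_m)+\Delta$. For $\Lambda=\infty$, the sample complexity of $U_{\rm dist}$ is at most $n^{n+O(1)}$.*

**Proposition 2.** *For finite $\Lambda$, we have $\mathbb E\,U_{\rm pair}(\hat Q_m)\le\mathbb E\,U_{\rm pair}(\hat Q_{m+1})\le U_{\rm pair}(Q)$.*

So the empirical pairwise bound is safe to use after $O(\log n)$ examples, and on average more data can only loosen it. We now ask how long it takes to learn its limit.

## 4 SAMPLE COMPLEXITY OF THE PAIRWISE GUARANTEE

### 4.1 Arbitrary Labelers

**Proposition 3.** *There is $c>0$ such that, for every large odd $n$, there are laws $P_0,P_1$ and a number $\kappa\le n^{-cn^2}$ with the following properties.*

*(a) The laws are within total variation distance $\kappa$. They have the same error rates, which lie in $[0.05,0.45]$ and have minimum $0.05$.*

*(b) Under $P_0$, we have $U_{\rm pair}=0$.*

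*(c) Some set of labelers has the error rates and pairwise differences of $P_1$ and makes every aggregation rule err with probability at least $0.05(1-\kappa)$.*

*The sample complexity of $U_{\rm pair}$ is $n^{\Theta(n^2)}$.*

In the construction, the error of the vote depends on a matrix $M$ of third moments. The pairwise differences reveal $NM-MA$, where $N$ is a nilpotent shift and $A$ is invertible, and this determines $M$. However, $A$ has an eigenvalue of size $n^{-\Omega(n)}$, and the shift raises it to a power $\Omega(n)$.

### 4.2 Noisy Labelers

The previous construction relies on exact logical relations between labelers, which noise destroys. Call $P$ *$\rho$-noisy*, for $0<\rho\le1/2$, if $s$ is obtained from an arbitrary random vector $s^0\in\Omega$ by flipping each coordinate independently with probability $\rho$.

**Proposition 4.** *Let $\Lambda$ be finite, let $P$ be $\rho$-noisy, and let $\delta\in(0,1)$. There is an absolute constant $c_1$ such that if*

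$$m\ge c_1\,\frac{n\ln^2n\,\ln(2n/\beta)}{\rho^3\delta^2},$$

*then $|U_{\rm pair}(\hat Q_m)-U_{\rm pair}(Q)|\le(1+\Lambda)\delta$ with probability at least $1-\beta$. On the same event, this bound holds for the program of every odd subset of the labelers.*

No estimator does much better.

**Proposition 5.** *There is an absolute constant $\rho>0$ such that the sample complexity of $U_{\rm pair}$ over $\rho$-noisy labelers is $\Omega(n/\log n)$.*

The idea is that the pairwise guarantee is sensitive to the number of *types* of example. In each type, the labelers split into three blocs, at most one of which is wrong. If the number of types is a small multiple of $n$, second moments confine the votes to the vicinity of a subspace that contains few sign vectors, and the guarantee is nearly zero. With many types it is bounded away from zero. Telling these cases apart is a support-size problem.

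Both lower bounds remain true if all $m$ examples are labeled.

## 5 SUBSET SELECTION

On small samples of noisy votes, the two programs coincide.

**Proposition 6.** *Fix $\rho>0$. If $P$ is $\rho$-noisy and $m\le n/2$, then with probability $1-e^{-\Omega(n)}$ every law $R$ with $C(R)=C(\hat Q_m)$ satisfies $R^\pm=\hat Q_m^\pm$.*

The pairwise program therefore starts out as tight as the distributional one, and loses this strength as the sample grows. This changes the classifier it selects.

Return to the example of the introduction. An image is clear or blurry with probability $1/2$ each. Given this, the labelers err independently, with probability $0.05$ on clear images and $0.45$ on blurry ones. Following Mazzetto et al. (2021a), we solve the program for each odd subset of labelers, using $\hat Q_m$ and the exact error rates. We then output the majority vote of a subset with the smallest value.

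**Proposition 7.** *Let $\Lambda$ be finite and let $n\to\infty$. The true error of the vote selected by the pairwise program converges in probability*

*(a) to $0$, if $m/\log n\to\infty$ and $m\le n/2$;*

*(b) to $1/4$, if $m/(n\log^3n)\to\infty$.*

*With the distributional program, it converges to $0$ whenever $m/\log n\to\infty$.*

## 6 CONCLUSION

Reducing unlabeled votes to pairwise differences gives a guarantee that is both looser and harder to estimate. For large committees, limited unlabeled data is therefore no reason to prefer it. We leave open the logarithmic factors between Propositions 4 and 5.

# Appendix

## 7 MISSING PROOFS

### Proof of Proposition 1

Let $b=\mathbb E_Ps=\mathbf 1-2\epsilon$. The penalty term in (1), with its sign, equals $\min_{\|a\|_1\le\Lambda}\frac12a\cdot(\mathbb E_Rs-b)$. The constraint $R^\pm=Q^\pm$ lets $R$ choose the sign of each vote vector freely. Linear programming duality gives

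$$U_{\rm dist}(Q)=\min_{\|a\|_1\le\Lambda}\tfrac12\left(1-a\cdot b+\mathbb E_Q|a\cdot\ell-\operatorname{sgn}\bar\ell\,|\right).\tag{2}$$

By symmetrization and contraction, each one-sided uniform deviation of this objective has expectation at most $\Lambda\sqrt{2\ln(2n)/m}$. McDiarmid's inequality adds at most $\frac{1+\Lambda}2\sqrt{\ln(2/\beta)/(2m)}$. The sum is at most $\Delta$. The consequence follows from $U_{\rm dist}\le U_{\rm pair}$.

For $\Lambda=\infty$, the objective is affine on each cell of the arrangement of hyperplanes $a\cdot\ell=\operatorname{sgn}\bar\ell$, $\ell\in\Omega$. The cells are pointed, so some vertex is a minimizer. Cramer's rule and Hadamard's inequality give $|a_i|\le n^{n/2}$ there. Now apply the first part with penalty $n^{n/2+1}$. □

### Proof of Proposition 2

This is the sample-average argument of Mak et al. (1999). The objective in (1) is concave in $R$, so $U_{\rm pair}$ is a concave function of $C$. The matrix $C(\hat Q_{m+1})$ is the average of its leave-one-out versions, and its mean is $C(Q)$. Apply Jensen's inequality twice. □

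### Proof of Proposition 3

**Step 1: a family of bit strings.** Alon and Vũ (1997) construct invertible $q\times q$ zero-one matrices $G$ whose inverse has an entry of magnitude $q^{(1/2+o(1))q}$. Take $q=\lfloor n/50\rfloor$ and $p=2q$. For large $n$, the least singular value $\theta$ of $G$ satisfies $0<\theta\le q^{-q/3}$. It is an eigenvalue of the invertible matrix

$$A=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$

Let $N$ be the $p\times p$ shift, with $(Nv)_i=v_{i+1}$ for $i<p$ and $(Nv)_p=0$. Then $S=I+N$ and $T=I+A$ are zero-one matrices with unit diagonal.

Let $e_1,\dots,e_p$ be the standard basis and $e_0=0$. For each *mode* $k\in\{1,2,3,4\}$ and $i,j\in\{0,\dots,p\}$, the *atom* $(k,i,j)$ is a bit string with four blocks:

| Mode | $u$ | $u'$ | $x$ | $x'$ |
|---|---|---|---|---|
| 1 | $e_i$ | $0$ | $e_j$ | $0$ |
| 2 | $0$ | $e_i$ | $0$ | $e_j$ |
| 3 | $e_i$ | $e_i$ | $e_j$ | $e_j$ |
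| 4 | $e_i$ | $Se_i$ | $e_j$ | $Te_j$ |

The string also contains the mode indicators $g_2,g_3,g_4$, and we write $g_1=1-g_2-g_3-g_4$. Choose $w\in\mathbb R^p$ with $Aw=\theta w$, $\sum_jw_j\ge0$, and positive entries summing to $1$. The last three bits of the string are

$$z_1=g_4,\qquad z_2=\sum_iu_i,\qquad z_3=\sum_{j:\,w_j>0}x_j.\tag{3}$$

There are $4p+6$ bits in all, and the zero string is an atom. Let $\mathcal E$ be the event $z_1=z_2=z_3=1$.

**Step 2: second moments determine the probability of $\mathcal E$.** Let $\nu$ be a law on atoms. Let $\nu'$ be any law on strings with the same moments of degree at most two. We claim that $\nu'(\mathcal E)=\nu(\mathcal E)$.

If a quadratic vanishes on all atoms and is nonnegative $\nu'$-almost surely, then it vanishes $\nu'$-almost surely. We apply this in the following order. Each polynomial vanishes on atoms, and is nonnegative by the conclusions before it.

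1. The products $g_kg_l$ (for $2\le k<l\le4$) and $u_iu_l$ (for $i\ne l$) show that there is exactly one mode and that $u\in\{e_0,\dots,e_p\}$.
2. The products $g_1u'_i$ and $g_2u_i$ give $u'=0$ in mode 1 and $u=0$ in mode 2.
3. The polynomials $u_i(1-g_1-u'_i)$ give $u'\ge u$ in mode 3. Then $g_3(u'_i-u_i)$ gives $u'=u$ there.
4. The polynomials $u'_i(1-g_2-(Su)_i)$ give $u'\le Su$ in mode 4. Then $g_4((Su)_i-u'_i)$ gives $u'=Su$ there.

The same holds for $x,x',T$. Squaring the differences of the two sides shows that (3) also holds almost surely.

Let $M_k=\mathbb E[g_kux^\top]$. Under either law,

$$\mathbb E[u'x^\top]-\mathbb E[ux'^\top]=(M_3+SM_4)-(M_3+M_4T)=NM_4-M_4A.$$

The map $M\mapsto NM-MA$ is injective, because $NM=MA$ implies $MA^p=N^pM=0$. So both laws have the same $M_4$. By (3), the probability of $\mathcal E$ is a sum of entries of $M_4$, which proves the claim.

**Step 3: a nearly invisible perturbation.** Let $t=1+\theta$. Let $v$ be the probability vector proportional to $(1,\theta,\dots,\theta^{p-1})$. Then $\xi=Sv-tv$ satisfies $\|\xi\|_\infty\le\theta^p$. Put $v_0=-1$ and $w_0=-\sum_{j\ge1}w_j\le0$. Define a signed measure on atoms by

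$$\sigma(k,i,j)=a_kv_iw_j,\qquad (a_1,a_2,a_3,a_4)=(\theta,-t\theta,-t,1).$$

Since $\sum_{i\ge0}v_i=\sum_{j\ge0}w_j=0$, it annihilates every function of $(k,i)$ and every function of $(k,j)$. The remaining second moments are

$$\int ux^\top d\sigma=\int ux'^\top d\sigma=0,\qquad \int u'x^\top d\sigma=\xi w^\top,\qquad \int u'x'^\top d\sigma=t\,\xi w^\top,$$

together with those obtained from (3), of which only $\int u'z_3\,d\sigma=\xi$ is nonzero. Thus all first moments of $\sigma$ vanish, and all second moments are at most $2\theta^p$ in magnitude.

The positive and negative parts of $\sigma$ both have mass $Z=2t(1+t)\in[4,8]$. Set $\mu=\sigma^-/Z$ and $\mu'=\sigma^+/Z$. On $\mathcal E$, the measure $\sigma$ is positive and has total mass $1$. Hence $\mu(\mathcal E)=0$ and $\mu'(\mathcal E)\ge1/8$.

**Step 4: the labelers.** Given a string and a sign $r$, set $s_0=r$, and set $s_\omega=r(-1)^\omega$ for each bit $\omega$. Let $K=\lceil n/6\rceil$. Use $2K$ copies of $s_0$, $K$ copies of each $s_{z_i}$, and one copy of every other $s_\omega$. Pad to $n$ labelers with further copies of $s_0$. This is possible for large $n$. Since $n-5K<K$, the sign of $\bar s$ is that of the odd integer

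$$h=2s_0+s_{z_1}+s_{z_2}+s_{z_3}.$$

Note that $|h|=5-2(z_1+z_2+z_3)+2\cdot\mathbf 1_{\mathcal E}$.

Define $P_0$ as follows.

- With probability $0.4$, draw the string from $\mu$ and set $r=1$.
- With probability $0.05$, draw it from $\mu'(\cdot\mid\mathcal E)$ and set $r=-1$.
- Otherwise, use the zero string and $r=1$.

Under $P_0$ we always have $h>0$. Suppose $C(R)=C(P_0)$. Copies then agree $R$-almost surely. The string defined by $(-1)^\omega=s_0s_\omega$ has the same moments of degree at most two under $R$ and $P_0$. Step 2 gives $\mathbb E_R|h|=\mathbb E_{P_0}|h|=\mathbb E_{P_0}h$. Therefore

$$\mathrm{err}(R)\le\tfrac12\mathbb E_R(|h|-h)\le5\|\epsilon(R)-\epsilon\|_\infty,$$

which proves (b).

Define $P'$ like $P_0$, with $\mu'$ in place of $\mu$. By Step 3, $\epsilon(P')=\epsilon(P_0)$, and the entries of $C(P')-C(P_0)$ are at most $\theta^p$ in magnitude. Since $0.4\,\mu'(\mathcal E)\ge0.05$, the law $P'$ has a component of mass $0.1$ that is symmetric under $s\mapsto-s$. On that component the votes are independent of $y$. So every rule, including every single labeler, has error at least $0.05$ under $P'$. Labeler $s_0$ has error exactly $0.05$, and no labeler has error above $0.45$.

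**Step 5: contamination.** Let $\Pi$ be the product law with error rates $\epsilon$, and let $b_i=1-2\epsilon_i$. Set

$$\kappa=50n^2\theta^p\le n^{-cn^2},\qquad P_1=(1-\kappa)P_0+\kappa\Pi.$$

This gives (a). Put $\Gamma=\frac{1-\kappa}\kappa(C(P_0)-C(P'))$. Let $\Pi'$ have density

$$1+\sum_{i<j}\Gamma_{ij}\frac{(s_i-b_i)(s_j-b_j)}{(1-b_i^2)(1-b_j^2)}$$

with respect to $\Pi$. The density is nonnegative, because $|s_i-b_i|/(1-b_i^2)\le10$ and $|\Gamma_{ij}|\le1/(50n^2)$. The law $\Pi'$ has error rates $\epsilon$, and $C(\Pi')=C(\Pi)+\Gamma$. Hence $(1-\kappa)P'+\kappa\Pi'$ has the same error rates and pairwise differences as $P_1$. This proves (c).

The values of $U_{\rm pair}$ under $P_0$ and $P_1$ differ by more than $0.04$, while the laws of $m$ examples are within total variation distance $m\kappa$. So every successful estimator needs $m\ge1/(3\kappa)$.

**Step 6: the upper bound.** We use the following result of Cook et al. (1986). Let $B$ be an integer matrix with $d$ columns and all subdeterminants at most $H_0$ in magnitude. If $Bf\le a$ and the system $Bf'\le a'$ is feasible, then it has a solution with $\|f-f'\|_\infty\le dH_0\|a-a'\|_\infty$.

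Our system has $2^n$ nonnegative variables and at most $n^2$ equations with coefficients $\pm1$, so $H_0\le n^{n^2}$. If $C$ changes by $\tau$ entrywise and the program remains feasible, then each feasible law is within $\ell_1$ distance $4^nn^{n^2}\tau$ of a new feasible law. Thus $U_{\rm pair}$ is $n^{O(n^2)}$-Lipschitz in $C$ on its domain.

Choose a law with error rates $\epsilon$ whose matrix $C$ is entrywise closest to $C(\hat Q_m)$, and output its value. By Hoeffding's inequality, $n^{O(n^2)}$ examples suffice. □

### Proof of Proposition 4

Let $\mathcal C=\operatorname{conv}\{ss^\top:s\in\Omega\}$, which contains $I$. There is $K=O(\log n)$, $K\ge1$, such that $\langle J,G\rangle\le K\max_{s\in\Omega}s^\top Js$ for every symmetric $J$ with zero diagonal and every positive semidefinite $G$ with unit diagonal (Nemirovski et al., 1999; Charikar and Wirth, 2004). By separation, $I+(G-I)/K\in\mathcal C$ for all such $G$.

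Write $C=C(Q)=(1-\nu)C_0+\nu I$, where $\nu=4\rho(1-\rho)$ and $C_0\in\mathcal C$. Let $\gamma=\nu/K$. Suppose $W$ is symmetric with zero diagonal and $W\succeq-\gamma C$. Taking $G=C+W/\gamma$, we get

$$C+W-I=(1-\gamma)(1-\nu)(C_0-I)+\nu\,\frac{G-I}K.$$

The two weights sum to at most $1$, so $C+W\in\mathcal C$.

Let $\hat C=C(\hat Q_m)$. We have $\|C^{-1/2}\ell\|^2\le n/\nu$. The matrix Chernoff bound (Tropp, 2012) therefore gives $-\delta\gamma C\preceq\hat C-C\preceq\delta\gamma C$, except with probability $2n\exp(-m\nu\delta^2\gamma^2/(3n))\le\beta$.

On this event, both matrices $C_\pm=C\pm(\hat C-C)/\delta$ lie in $\mathcal C$, and

$$\hat C=(1-\delta)C+\delta C_+,\qquad C=\frac{\hat C+\delta C_-}{1+\delta}.$$

The function $U_{\rm pair}$ is concave on $\mathcal C$ with values in $[-\Lambda,1]$, so the bound follows. The same identities hold for all principal submatrices. □

### Proof of Proposition 5

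**Lemma 8.** *Let $\pi_1,\dots,\pi_M:[n]\to[3]$ be independent uniformly random maps. Let $V\subseteq\mathbb R^n$ be spanned by $\mathbf 1$ and all vectors $f\circ\pi_j$ with $f:[3]\to\mathbb R$. For every $\zeta>0$ there are $\eta,c_0\in(0,1)$ such that the following holds with probability at least $0.99$, when $n$ is large and $M\le c_0n$. Every $s\in\Omega$ with $\operatorname{dist}(s,V)\le\eta\sqrt n$ has $|\bar s|$ within $\zeta$ of $\{1/3,1\}$.*

*Proof.* Consider functions $F(\omega)=a+\sum_jf_j(\omega_j)$ on $[3]^M$ with the uniform measure, where $\mathbb Ef_j=0$. They form a space of dimension $2M+1$. The points $\omega^i=(\pi_j(i))_j$ are independent and uniform, and $V$ consists of the vectors $(F(\omega^i))_i$.

Since $|f_j|\le\sqrt3\|f_j\|_2$, Hoeffding's inequality gives $\|F\|_8\le K_0\|F\|_2$ for an absolute constant $K_0$. Hölder's inequality then gives $\|F\|_2\le K_0^2\|F\|_1$. Put $B=3K_0^2$. For any 1-Lipschitz $\psi$, symmetrization and contraction give

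$$\mathbb E\sup_{\|F\|_2\le B}\Big|\frac1n\sum_i\psi(F(\omega^i))-\mathbb E\psi(F)\Big|\le4B\sqrt{\frac{2M+1}n}.$$

Given $\eta$, choose $c_0$ so small that, with probability $0.99$, these suprema are at most $\eta$ for the three functions $\psi(t)=t$, $|t|$ and $\big||t|-1\big|$.

Let $s$ be as in the statement, and let $F$ represent its projection onto $V$. The empirical mean of $|F|$ is at most $1$. If $\|F\|_2>B$, scaling $F$ down to norm $B$ would give a function whose absolute value has mean at least $3$ and empirical mean at most $1$. This is impossible, so $\|F\|_2\le B$. It follows that

$$\mathbb E\big||F|-1\big|\le2\eta,\qquad|\mathbb EF-\bar s|\le2\eta.$$

Interpolation between $L_1$ and $L_8$ gives $\big\||F|-1\big\|_4=O(\eta^{1/7})$, and hence $\|F^2-1\|_2=O(\eta^{1/7})$.

Assume $f_1$ has the largest variance, and let $\tau=\sum_{j\ge2}\|f_j\|_2^2$. The terms $2f_jf_k$, $j<k$, of $F^2-1$ are orthogonal to each other and to all its other terms. Therefore

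$$\|F^2-1\|_2^2\ge4\sum_{j<k}\|f_j\|_2^2\|f_k\|_2^2\ge2\tau^2.$$

So $F_1=a+f_1$ satisfies $\mathbb E\big||F_1|-1\big|\le2\eta+\sqrt\tau=O(\eta^{1/14})$. Since $\mathbb EF=\mathbb EF_1$, the number $\bar s$ is within $O(\eta^{1/14})$ of $\mathbb E\operatorname{sgn}F_1\in\{\pm1/3,\pm1\}$, where $\operatorname{sgn}0=1$. Take $\eta$ small. □

Fix $\zeta=1/2000$ and the corresponding $\eta,c_0$. Choose $\rho>0$ so that $12\zeta+20\rho+4\rho/\eta^2\le0.01$.

For $\pi:[n]\to[3]$, define the *type* $P_\pi$ as follows. With probability $1/2$, set $s^0=\mathbf 1$. Otherwise pick $k\in[3]$ uniformly, and set $s^0_i=-1$ exactly when $\pi(i)=k$. Then apply noise of rate $\rho$. Every mixture of types is $\rho$-noisy and has all error rates equal to $(1+4\rho)/6$. Let $P_*$ be the uniform mixture of all types.

**Step 1: few types give a small value.** Let $P$ be a mixture of $M\le c_0n$ random types. With probability $0.99-o(1)$, the conclusion of Lemma 8 holds and all their noiseless vectors have mean within $\zeta$ of $\{1/3,1\}$.

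Let $\phi(t)=(3t-1)(t-1)$. For all $s\in\Omega$,

$$\mathbf 1\{\bar s<0\}\le\phi(\bar s)+2\zeta+\frac{\operatorname{dist}(s,V)^2}{\eta^2n}.\tag{4}$$

Indeed, $\phi\ge1$ on negative arguments and $\phi\ge-1/3$ everywhere. If $\bar s>0$ and the last term is at most $1$, the lemma gives $\phi(\bar s)\ge-2\zeta$.

Suppose $C(R)=C(P)$. The quadratic forms $\bar s^2$ and $\operatorname{dist}(s,V)^2$ have the same means under $R$ and $P$. Since $s^0\in V$, we have $\mathbb E_P\operatorname{dist}(s,V)^2\le4\rho n$. Since $|\phi'|\le10$ on $[-1,1]$, we have $\mathbb E_P\phi(\bar s)\le10\zeta+20\rho$. Integrating (4) gives

$$\mathrm{err}(R)\le0.01+8\|\epsilon(R)-\epsilon\|_\infty.$$

Hence $U_{\rm pair}\le0.01$.

**Step 2: many types give a large value.** Before noise, $P_*$ has conditionally independent errors at a random rate, which is $0$ or $1/3$ with equal probability. Replace this rate by $2/3$ with probability $1/10$ and by $1/9$ otherwise. Its first two moments remain $1/6$ and $1/18$, so $\epsilon$ and $C$ are unchanged, also after noise. The majority now errs with probability at least $1/10-o(1)$. Hence any mixture of types that gives $P_*$ weight at least $3/4-o(1)$ has $U_{\rm pair}\ge0.07$.

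**Step 3: two priors.** Let $L=\lceil\ln n\rceil$, $w_{\min}=2/(c_0n)$ and $w_{\max}=4L^2w_{\min}$. Map the $L+1$ extremal points of the Chebyshev polynomial $T_L$ affinely to $[w_{\min},w_{\max}]$. Lagrange interpolation gives a signed measure $\lambda$ on these points with $\int f\,d\lambda=f(0)$ for all polynomials $f$ of degree at most $L$. Its signs alternate, so its total variation norm is

$$T_L\Big(\frac{w_{\max}+w_{\min}}{w_{\max}-w_{\min}}\Big)=\cosh\Big(2L\operatorname{artanh}\frac1{2L}\Big)\le\frac53.$$

As $\lambda$ has total mass $1$, the mass $Z$ of $\lambda^+$ is at most $4/3$. The probability measures $\alpha_0=(\delta_0+\lambda^-)/Z$ and $\alpha_1=\lambda^+/Z$ have the same first $L$ moments, and $\alpha_0(\{0\})\ge3/4$.

For $\alpha\in\{\alpha_0,\alpha_1\}$, draw weights $w_j$ from a Poisson process on $w>0$ with intensity $\alpha(dw)/w$. Draw independent uniform maps $\pi_j$, and set

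$$P\propto\alpha(\{0\})P_*+\sum_jw_jP_{\pi_j}.$$

The total weight has mean $1$ and variance at most $w_{\max}=o(1)$. If it is zero, set $P=P_*$.

Under $\alpha_0$, Step 2 applies with probability $1-o(1)$. Under $\alpha_1$, the number of types is Poisson with mean at most $c_0n/2$, so Step 1 applies with probability $0.99-o(1)$.

**Step 4: the priors are indistinguishable.** Let $m=\lfloor c_0n/(320L)\rfloor$ and $t=2m$. Let each component of weight $w$ emit a Poisson$(tw)$ number of examples, and shuffle them. Given $P$ and their number, these are independent draws from $P$. There are at least $m$ of them with probability $1-o(1)$.

Regard each draw from $P_*$ as coming from a fresh type. The numbers of types that emit exactly $k\ge1$ examples are then independent Poisson variables, with means

$$\frac tk\int e^{-tw}\frac{(tw)^{k-1}}{(k-1)!}\,\alpha(dw).$$

Given these numbers, the law of the sample does not depend on $\alpha$. The total variation distance between the two sample laws is therefore at most the sum of the absolute differences of the means. Expand the exponential and cancel the first $L$ moments. Since $2tw_{\max}\le L/10$, the distance is at most

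$$t\sum_{r>L}\frac{(2tw_{\max})^r}{r!}\le t\sum_{r>L}3^{-r}=o(1).$$

A successful estimator using $m$ examples, thresholded at $0.04$, would identify the prior with probability at least $0.66-o(1)$ in both cases. This is a contradiction. □

### Proof of Proposition 6

The signs of the sample vectors are irrelevant, so let $X$ be the $n\times m$ matrix of sampled vectors $s$. Condition on the noiseless vectors. The entries of $X$ are then independent, and each takes either sign with probability at least $\rho$.

A vector in a subspace of dimension at most $m$ is determined by some $m$ of its coordinates. So each column lies in the span of the others with probability at most $(1-\rho)^{n/2}$, and the columns are linearly independent with probability $1-e^{-\Omega(n)}$.

Fix $a\in\mathbb R^m$ with $k\ge2$ nonzero entries. A given entry of $Xa$ lies in $\{\pm1\}$ with probability at most

$$p_k=\min\Big\{1-\rho^2,\ \sqrt{2/(\rho k)}\Big\}.$$

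For the first bound, two nonzero coefficients produce at least three distinct signed sums. For the second, regard each entry of $X$ as a fresh uniform sign with probability $2\rho$. If $J$ of the $k$ relevant entries are fresh, the inequality of Erdős (1945) bounds each point probability by $\binom J{\lfloor J/2\rfloor}2^{-J}\le(1+J)^{-1/2}$. Finally, $\mathbb E(1+J)^{-1}\le1/(2\rho k)$.

Suppose the columns are independent and $Xa\in\Omega$ for some $a$ with support size $k\ge2$. Then $a$ is determined by its support, by $k$ rows forming an invertible submatrix, and by the $k$ signs of $Xa$ in those rows. Conditioning on these rows and taking a union bound, this event has probability at most

$$\sum_{k=2}^m\binom nk^22^kp_k^{\,n/2}=e^{-\Omega(n)}.$$

To see the last estimate, note that for $k\le n/\ln n$ the prefactor is $e^{o(n)}$. For larger $k$ it is at most $8^n$, and $p_k=o(1)$.

Outside these events, the only sign vectors in the column space are the columns and their negatives. If $C(R)=XX^\top/m$, then $R$ is supported on that space. The outer products of the columns are linearly independent, so $R$ gives mass $1/m$ to each pair of opposite columns. □

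### Proof of Proposition 7

The labelers are $0.05$-noisy, and $\bar s$ converges in law to the uniform distribution on $\{0.1,0.9\}$. Taking $a=(10/n)\mathbf 1$ in (2) shows that $U_{\rm dist}(Q)\to0$.

Suppose $m/\log n\to\infty$. By Proposition 1, the empirical distributional value of the full set tends to $0$ in probability. If $m\le n/2$, Proposition 6 gives the same for its pairwise value.

The true error of a subset of size $k$ is a number $e_k>0$ that depends only on $k$, and $e_k\to0$. For fixed $k$, apply Proposition 1 to each subset of size $k$ with $\beta=n^{-k-1}$. With probability $1-o(1)$, all of them have empirical values at least $e_k-o(1)$ in both programs. So the size of the selected subset tends to infinity in probability. This proves (a) and the final claim.

For (b), each labeler errs with probability $1/4$, and each pair errs together with probability $0.1025$. Fix an odd $k\ge3$, and put

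$$g=1+\tfrac1k\in[1,\tfrac43],\qquad a_1=0.25-0.14g,\qquad a_2=0.1025-0.07g.$$

Then $0<a_2<a_1$. The function $a_1^2/a_2$ is convex in $g$ and below $0.44$ at both endpoints. We can therefore define a law on $k$ labelers as follows.

- With probability $0.28$, a uniformly random set of $(k+1)/2$ labelers is wrong.
- With probability $a_1^2/a_2$, the labelers err independently at rate $a_2/a_1$.
- Otherwise, all are correct.

Each labeler errs with probability $0.14g+a_1=1/4$, and each pair with probability $0.07g+a_2=0.1025$. So every odd subset of size at least $3$ has population pairwise value at least $0.28$.

By Proposition 4, all their empirical values exceed $0.27$ with probability $1-o(1)$. A single labeler always has value $1/4$. Hence a single labeler is selected, and its error is $1/4$. □
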